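# Entropic floors and phantom hot spots in non-negatively constrained Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider emission tomography on a square, with a fixed finite set of detectors and a non-negative Gaussian or log cosh Markov random field prior of scale $\gamma$. The number of pixels $p$ and the exposure $\mathcal T$ grow, with $\gamma\to0$ and $\mathcal T\gamma^2\to\infty$. We assume that some image with a positive lower bound fits the exact data, and write $h^\star$ for the largest such bound.

We show that the posterior replaces the constraint $x\ge0$ by $x\ge h$, where $h$ is the median of three explicit numbers. If $\gamma\log p/\sqrt{2\pi}$ has a limit below $h^\star$, the posterior concentrates at the smoothest image above that level which fits the data. Otherwise, unless it escapes to infinity, it concentrates on flat backgrounds plus measures that are singular when the detector sensitivities are analytic. In an example, a smooth and fully resolved image becomes a lattice of point sources, although the posterior mode is consistent. For identified functionals, we also locate the thresholds at which consistency and, when $\mathcal T\gamma^4\to\infty$, the Bernstein–von Mises theorem fail.

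*Keywords and phrases:* Bayesian inference, entropic repulsion, ill-posed inverse problem, Markov random field, SPECT.

## 1. Introduction

An image in emission tomography is a concentration, so its prior distribution is restricted to non-negative values. Bochkina and Green (2012) studied this restriction on a fixed pixel grid. As the noise and, more slowly, the prior variance tend to zero, their posterior concentrates at $x^\star$, the smoothest non-negative image that fits the exact data. Constraints that are active at $x^\star$ can produce exponential factors in the limiting distribution. Inactive constraints have no effect.

They suggest grid refinement as a topic for further study. We ask a specific question about it: *does an inactive constraint remain harmless on a fine grid, and if not, what takes the place of $x^\star$?*

### 1.1. Non-negativity on a fine grid

A draw from a two-dimensional pairwise-interaction prior of scale $\gamma$ has narrow dips, of depth about $\gamma\log p/\sqrt{2\pi}$. These dips hardly affect the data, but they must all stay above zero. The local averages of the image are therefore pushed up to a floor of that height.

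The data limit how high the floor can go. Suppose that the highest floor compatible with them is $h^\star>0$, and put
$$p^\star=\exp(\sqrt{2\pi}\,h^\star/\gamma).$$
For a fixed camera, with $\gamma\to0$ and $\mathcal T\gamma^2\to\infty$, we find three thresholds. Each is determined up to a factor $e^{o(1/\gamma)}$.

1. Beyond $p=p^\star$, the posterior stops selecting a smooth image and selects those with the highest background. For analytic sensitivities, all the remaining activity is placed on a set of zero area.
2. Beyond $p=p^\star\sqrt{\mathcal T}$, credible intervals for the total detection rate have limiting coverage zero. Below this threshold the Bernstein–von Mises theorem holds for all identified functionals, provided that $\mathcal T\gamma^4\to\infty$.
3. Beyond $p=p^\star\mathcal T$, the posterior is inconsistent for the total detection rate.

The posterior mode shows none of these transitions.

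### 1.2. Earlier work

Bochkina and Green (2014) give a general boundary theory in fixed dimension. Wang, Chen and Chewi (2026) allow growing dimension and prove concentration and a Poincaré inequality near the mode. They require strong concavity of the log likelihood in the free coordinates, which fails when pixels outnumber detectors and the mode is positive. Lassas and Siltanen (2004) showed that a total variation prior can change character under refinement; see also Lassas, Saksman and Siltanen (2009). Their effect does not involve a constraint.

Singular limits are known in related problems. Gamboa and Gassiat (1997) connect priors with independent pixels to maximum entropy problems, whose solutions need not be functions (Borwein and Lewis 1993). Pouchol and Verdier (2020) show that unpenalised non-negative optimisers are singular when the data lie outside the attainable cone. In our first transition the data lie inside the cone and the penalised optimiser has finite Dirichlet energy. The limit that appears is the spatial analogue of Pisarenko's (1973) decomposition of a spectrum into white noise and lines.

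The mechanism is entropic repulsion. Its height for the planar Gaussian free field is due to Bolthausen, Deuschel and Giacomin (2001). Velenik (2004) and Sakagawa (2009) study fields held near a wall, and Ben Arous and Deuschel (1996) and Bolthausen and Ioffe (1997) impose a single volume constraint. Li and Shi (2026) analyse the competition between Dirichlet energy and local violations of the wall in dimensions three and higher. We borrow the idea of cutting the field into mesoscopic cells from this literature. The limits and thresholds for the posterior appear to be new.

Section 2 specifies the model and Section 3 describes the possible limits. Section 4 contains the theorems and two examples, and Section 5 is a discussion. Proofs are given in the Appendix.

## 2. Model formulation

### 2.1. Emission tomography

Let $D=[0,1]^2$, and let $\mathcal M$ be the set of finite non-negative measures on $D$, with the weak topology. We identify a function with the measure of which it is the density. Thus $\xi\ge b$ means that $\xi$ dominates $b$ times Lebesgue measure.

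The camera has a fixed number $n$ of detectors, with sensitivities $a=(a_1,\dots,a_n)^T$. These are continuous, non-negative and linearly independent functions on $D$, with $\sum_ta_t>0$ everywhere. Write $A\xi=\int a\,d\xi$. The true image is a non-negative integrable function $x_{\rm true}$, and the exact data are $y=Ax_{\rm true}$. We observe
$$\mathcal TY_t\sim{\rm Poisson}(\mathcal Ty_t),\qquad t=1,\dots,n,$$
independently.

For reconstruction, $D$ is divided into $p=L^2$ square pixels, where $L$ is a power of two. A vector $x\in\mathbb R^p$ is identified with a step function. Its average is $\bar x$, and its average over a set $Q$ of pixels is $\bar x_Q$.

### 2.2. Prior distributions

An edge $e$ is a pair of pixels with a common side, and $\nabla_ex$ is the difference across it, in a fixed orientation. The prior density is proportional to $e^{-H(x)}$ on $[0,\infty)^p$, where
$$H(x)=\gamma^{-2}\sum_e\phi(\nabla_ex),\qquad \phi(t)=t^2/2\quad\text{or}\quad\phi(t)=\delta^2\log\cosh(t/\delta),$$
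and $\delta>0$ is fixed. These are the pairwise-interaction priors of Bochkina and Green (2012), the second from Green (1990). We have rescaled $\gamma$ so that $0\le\phi''\le\phi''(0)=1$ in both cases.

The posterior $\Pi(\cdot\mid Y)$ has density proportional to $\exp\{-\mathcal TK_Y(Ax)-H(x)\}$ on $[0,\infty)^p$, where
$$K_Y(\eta)=\sum_t\{\eta_t-Y_t-Y_t\log(\eta_t/Y_t)\}.$$
We write $K=K_y$.

## 3. Geometrical perspective

The attainable data form a closed convex cone $\mathcal C=A\mathcal M$. By the separation theorem, the highest floor compatible with data $\eta$ is
$$m(\eta)=\max\{b:\eta-bA1\in\mathcal C\}=\min\Big\{\lambda^T\eta:\ \lambda^Ta\ge0,\ \int_D\lambda^Ta=1\Big\}.\tag{1}$$
The minimum is over a compact set, so $m$ is continuous. Put $h^\star=m(y)$.

**Assumption H.** $h^\star>0$.

By (1), this holds if $x_{\rm true}>0$ almost everywhere. It also holds for every non-zero $x_{\rm true}$ if the $a_t$ are real-analytic on a neighbourhood of $D$, as with Gaussian point spread functions. It implies that every $y_t$ is positive.

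Let $E(\xi)=\frac12\int|\nabla\xi|^2$ if $\xi$ has a density in $H^1(D)$, and $E(\xi)=\infty$ otherwise. For $b\ge0$ define
$$\mathcal S_b=\begin{cases}\arg\min\{E(\xi):\xi\ge b,\ A\xi=y\},&b<h^\star,\\ \arg\min\{K(A\xi):\xi\ge b\},&b\ge h^\star.\end{cases}$$

**Proposition 1.** *Let Assumption H hold.*

*(a) For $b<h^\star$, $\mathcal S_b$ consists of one function $x_b^\star\in H^1(D)$.*

*(b) For $b\ge h^\star$, $\mathcal S_b$ is non-empty and compact, and $A$ takes a single value $y_b$ on it. We have $y_{h^\star}=y$, and $\mathbf 1^Ty_b>\mathbf 1^Ty$ for $b>h^\star$. There is $\lambda\ne0$ with $\lambda^Ta\ge0$ such that, for every $\xi\in\mathcal S_b$, the measure $\xi-b$ is carried by $\{\lambda^Ta=0\}$. If the $a_t$ are real-analytic on a neighbourhood of $D$, this set has zero area.*

The function $x_0^\star$ is the continuum counterpart of $x^\star$. At $b=h^\star$, the measure $\xi-b$ is non-zero unless $y$ is also the data of a constant image.

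## 4. The limit of the posterior distribution

### 4.1. Assumptions

All limits are taken along a sequence of triples $(L,\mathcal T,\gamma)$.

**Assumption R.** $L\to\infty$, $\gamma\to0$ and $\mathcal T\gamma^2\to\infty$. For $\alpha=0,\frac12,1$, the limit
$$h_\alpha=\lim\frac{\gamma}{\sqrt{2\pi}}\log\frac{p}{\mathcal T^\alpha}$$
exists in $[-\infty,\infty]$.

The conditions on $\gamma$ and $\mathcal T$ are those under which the fixed-grid posterior concentrates at $x^\star$. The limits $h_\alpha$ always exist along a subsequence, so the growth of $p$ is unrestricted. Note that $h_0\ge h_{1/2}\ge h_1$ and $h_0\ge0$.

### 4.2. Concentration of the posterior distribution

**Theorem 1.** *Consider the model of Section 2 under Assumptions H and R, and let*
$$h={\rm median}(h_0,\,h^\star,\,h_1).$$
*If $h<\infty$, then $\Pi(x\in U\mid Y)\to1$ in probability for every open $U\subset\mathcal M$ containing $\mathcal S_h$. That is, the posterior concentrates*

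*(a) at $x^\star_{h_0}$, if $h_0<h^\star$;*

*(b) on $\{\xi:\xi\ge h^\star,\ A\xi=y\}$, if $h_1\le h^\star\le h_0$;*

*(c) on $\{\xi:\xi\ge h_1,\ A\xi=y_{h_1}\}$, if $h^\star<h_1<\infty$.*

*If $h_1=\infty$, then $\Pi(\bar x\le M\mid Y)\to0$ in probability for every $M$.*

The median arises from a comparison of three costs on the logarithmic scale. Holding a region of the image at level $b$ costs roughly
$$N(b)=p\exp(-\sqrt{2\pi}\,b/\gamma).\tag{2}$$
Roughness has cost of order $\gamma^{-2}$, and misfit to the data has cost of order $\mathcal T$. Below $h_0$ the cost $N(b)$ outweighs roughness, and below $h_1$ it also outweighs misfit.

Case (b) also describes a fixed small $\gamma$ on sufficiently fine grids.

**Corollary 1.** *Under Assumption H, for every open $U\supset\mathcal S_{h^\star}$,*
$$\lim_{\gamma\to0}\ \limsup_{L\to\infty}\ \sup_{\mathcal T\ge p}\ \mathbb E\,\Pi(x\notin U\mid Y)=0.$$

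The next result shows that optimisation gives no warning of these effects.

**Proposition 2.** *Under Assumptions H and R, any posterior mode converges weakly to $x_0^\star$ in probability, whatever the values of the $h_\alpha$.*

### 4.3. The Bernstein–von Mises theorem

The identified linear functionals of the image are the linear functions of $Ax$. Their behaviour is governed by $h_{1/2}$.

**Theorem 2.** *Consider the model of Section 2 under Assumptions H and R.*

*(a) If $h_{1/2}<h^\star$ and $\mathcal T\gamma^4\to\infty$, the total variation distance between the posterior law of $\sqrt{\mathcal T}(Ax-Y)$ and $\mathcal N(0,{\rm diag}\,y)$ tends to zero in probability.*

*(b) If $h_{1/2}>h^\star$, then for every $M$,*
$$\Pi\big(\sqrt{\mathcal T}\,\mathbf 1^T(Ax-y)\le M\mid Y\big)\to0\quad\text{in probability}.$$
*In particular, equal-tailed credible intervals for $\mathbf 1^TAx$, at any fixed level, have limiting coverage zero.*

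The condition $\mathcal T\gamma^4\to\infty$ is the case $c=0$ of Bochkina and Green (2012), in which the prior does not shift their Gaussian factor. Under it, when $h_{1/2}<h^\star\le h_0$, inference about $Ax$ is asymptotically exact while the image itself concentrates on $\mathcal S_{h^\star}$.

### 4.4. Examples

**Example 1 (a fully resolved image).** Fix an integer $k\ge1$. Take the sensitivities $1$, $1+\cos(2\pi j\cdot u)$ and $1+\sin(2\pi j\cdot u)$, with one $j$ from each pair $\pm j\in\mathbb Z^2$ such that $0<|j|\le k$. For $0<\theta<1/2$, let
$$x_{\rm true}(u)=1-\theta(\cos2\pi ku_1+\cos2\pi ku_2).$$
This function has zero normal derivative on $\partial D$, and its Laplacian lies in the span of the sensitivities. Hence $\int\nabla x_{\rm true}\cdot\nabla f=0$ whenever $Af=0$, and $x_b^\star=x_{\rm true}$ for $b\le1-2\theta$. The mode is therefore consistent, and so is the posterior if $h_0\le1-2\theta$.

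Let $\Gamma$ be the set of $k^2$ points with coordinates $(i-\frac12)/k$, $i=1,\dots,k$, and put
$$\xi^\dagger=\Big(1-\frac\theta2\Big)+\frac{\theta}{2k^2}\sum_{u\in\Gamma}\delta_u.$$
Comparing Fourier coefficients gives $A\xi^\dagger=y$. The function $2+\cos2\pi ku_1+\cos2\pi ku_2$ is in the span of the sensitivities, is non-negative, and vanishes exactly on $\Gamma$. So $h^\star=1-\theta/2$, and the excess of any member of $\mathcal S_{h^\star}$ over $h^\star$ is carried by $\Gamma$. The measured frequencies include all residues modulo $k$, so they determine the masses on $\Gamma$.

Thus $\mathcal S_{h^\star}=\{\xi^\dagger\}$. In case (b), the posterior converges to a flat background with $k^2$ point sources.

**Example 2 (a hot spot in a hole).** Let $u_0$ be the centre of $D$, and take $a_1=4|u-u_0|^2$ and $a_2=2-a_1$. Let $x_{\rm true}$ be non-zero and supported in the annulus $0.2\le|u-u_0|\le0.4$. There $a_1<2/3=\int a_1$, so $b=\frac32y_1$ is less than $\int x_{\rm true}$. The measure $b+(\int x_{\rm true}-b)\delta_{u_0}$ fits the data. Since $a_1$ vanishes only at $u_0$, we have $h^\star=b$, and this measure is the only member of $\mathcal S_{h^\star}$. In case (b), the posterior puts a point source at the centre of the hole.

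## 5. Discussion

On a fine grid, a non-negativity constraint can determine the posterior limit even when the true image and the limiting mode are strictly positive. For the priors considered here, the floor disappears exactly when $\gamma\log p\to0$. Outside that range, the mode need not locate the posterior, and correct inference for identified functionals does not validate apparent hot spots.

The results are asymptotic, and we have not quantified the effect at clinical grid sizes. We have not treated three-dimensional images, a growing number of detectors, or the boundary case $h_{1/2}=h^\star$ of Theorem 2. Assumption H excludes detectors whose exact count is zero. Finally, Corollary 1 places the posterior near $\mathcal S_{h^\star}$ for fixed small $\gamma$, but does not show that its limit at that $\gamma$ has a singular part.

## Appendix A: Proofs

Put $\beta=\sqrt{2\pi}$. Positive constants $c,C$ do not depend on the position in the sequence, and inequalities are asserted for all sufficiently late terms. From (2) and Assumption R:

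- $N(b')=o(N(b))$ if $b<b'$;
- $N(b)/\mathcal T^\alpha$ tends to $\infty$ if $b<h_\alpha$, and to $0$ if $b>h_\alpha$;
- $\gamma^{-2}+\log p=o(N(b))$ if $b<h_0$.

We use the following standard inequalities.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- Increasing functions of independent variables are positively correlated (Harris 1960).
- Decreasing the covariance of a centred Gaussian vector increases the probability of a symmetric convex set (Anderson 1955).
- Symmetric convex sets are positively correlated under a centred Gaussian law (Royen 2014).

### A.1. Proofs, Section 3

For a cosine polynomial $\psi(u)=\sum c_{ik}\cos(\pi iu_1)\cos(\pi ku_2)$, put $E_\psi(\xi)=-\int\Delta\psi\,d\xi-\frac12\int|\nabla\psi|^2$. These polynomials are dense in $C(D)$. Expanding in Neumann eigenfunctions therefore gives
$$E(\xi)=\sup_\psi E_\psi(\xi).\tag{3}$$
In particular, $E$ is lower semicontinuous. So is $-{\rm fl}$, where ${\rm fl}(\xi)=\max\{b:\xi\ge b\}$ is the floor of $\xi$. Note that ${\rm fl}(\xi)\le m(A\xi)$.

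By linear independence, there are smooth functions $g_1,\dots,g_n$ such that the $Ag_i$ are the standard basis vectors. Discretising them, and correcting by a matrix that tends to the identity, gives linear maps $R:\mathbb R^n\to\mathbb R^p$ with
$$AR\eta=\eta,\qquad\|R\eta\|_\infty\le C_0|\eta|,\qquad|\nabla_eR\eta|\le C_0|\eta|/L.\tag{4}$$

**Lemma 1.** *(a) If $m(\eta)>b$, there is $f\in C^1(D)$ with $\min f>b$ and $Af=\eta$.*

*(b) If $\eta=y$ and $0\le b<h^\star$, the infimum of $E(f)$ over such $f$ equals the infimum of $E$ over $\{\xi\ge b,\ A\xi=y\}$.*

*Proof.* (a) Take $b<b'<m(\eta)$ and write $\eta=b'A1+A\xi$ with $\xi\in\mathcal M$. Approximate $\xi$ weakly by smooth non-negative functions and add $b'$. Remove the resulting error in the data by a small combination of the $g_i$.

(b) By reflection and mollification, a feasible function of finite energy is an $H^1$ limit of smooth functions $f_k\ge b$. With $f$ from (a) and $t\in(0,1)$, the functions $(1-t)f_k+tf$ exceed $b$ by a margin independent of $k$. Correct their data using the $g_i$, and let $k\to\infty$ and then $t\to0$. ∎

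*Proof of Proposition 1.* (a) The feasible set is compact, and by Lemma 1 it contains a function of finite energy. So a minimiser exists. By strict convexity two minimisers have the same gradient. They are then equal, because $A1\ne0$.

(b) The function $K\circ A$ has compact sublevel sets and $K$ is strictly convex. This gives the claims about $\mathcal S_b$ and the uniqueness of $y_b$.

For $b=h^\star$ we have $y_b=y$. A minimiser $\lambda$ in (1) satisfies $\int\lambda^Ta\,d(\xi-b)=0$ for all $\xi\in\mathcal S_b$.

For $b>h^\star$ we have $y_b\ne y$, so $\lambda=\nabla K(y_b)\ne0$. The first-order conditions for a minimum are $\lambda^Ta\ge0$ and $\int\lambda^Ta\,d(\xi-b)=0$. Consequently
$$\mathbf 1^T(y_b-y)=\lambda^Ty_b=b\int\lambda^Ta>0.$$
Finally, the zero set of a non-zero analytic function has zero area. ∎

### A.2. Reduction to Gaussian fields

Let $\nu$ be the measure on all of $\mathbb R^p$ with density proportional to $e^{-H}$. Normalise it so that, with $x=\bar x+z$, it is the product of Lebesgue measure for $\bar x$ and a probability law $\mu$ for $z$.

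We represent $\nu$ as a mixture over random conductances, as in Biskup and Spohn (2011). The spanning tree argument follows Buchholz (2019); see also Sellke (2024). For the log cosh prior, the mixing law is a scaled Pólya–Gamma law (Polson, Scott and Windle 2013).

**Lemma 2.** *There is a probability law $\rho$ on $(0,\infty)$ with $e^{-\phi(t)/\gamma^2}=\int e^{-\omega t^2/(2\gamma^2)}\rho(d\omega)$. Use it to attach a variable $\omega_e$ to each edge, and let $\tilde\rho$ be the probability law proportional to $\omega^{-1/2}\rho(d\omega)$.*

*(a) Given $x$, the $\omega_e$ are independent and stochastically smaller than $\rho$. For fixed $\kappa>1$, $\rho(\omega>\kappa)\le e^{-c/\gamma^2}$.*

*(b) Under $\mu$, the vector $\omega$ stochastically dominates independent draws from $\tilde\rho$. For fixed $\kappa<1$, $\tilde\rho(\omega<\kappa)\le e^{-c/\gamma^2}$.*

*(c) If $\max_e|j_e|\to0$, then*
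$$\log\int\exp\Big(\gamma^{-2}\sum_ej_e\nabla_ez\Big)d\mu\le(1+o(1))\frac{\sum_ej_e^2}{2\gamma^2}.$$

*Proof.* In the Gaussian case take $\omega\equiv1$. Otherwise put $k=\delta^2/\gamma^2$ and $d_i=\pi^2\delta^2(i-\frac12)^2$, so that $\cosh(t/\delta)=\prod_{i\ge1}(1+t^2/d_i)$. Take $\omega=2\gamma^2\sum_i\Gamma_i/d_i$, with independent ${\rm Gamma}(k,1)$ variables $\Gamma_i$. This has the required Laplace transform and has mean one.

For $|t|<\pi\delta/2$, we also have $\int e^{\omega t^2/(2\gamma^2)}d\rho=\cos(t/\delta)^{-k}$. Chernoff's inequality, with a small fixed $t$, now bounds both tails of $\rho$ by $e^{-c/\gamma^2}$. Jensen's inequality gives $\int\omega^{-1/2}d\rho\ge1$, and the first gamma summand gives $\int\omega^{-1}d\rho\le C$. The lower tail bound for $\tilde\rho$ follows by Cauchy–Schwarz.

Conditioning on $x$ multiplies each copy of $\rho$ by a decreasing function, which proves (a).

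By the matrix-tree theorem, integrating out $z$ gives the weight $T(\omega)^{-1/2}$, where $T(\omega)$ is the sum over spanning trees of the product of their conductances. In each variable, $T$ is affine with non-negative coefficients. The density of $\omega$ relative to the product of the laws $\tilde\rho$ is proportional to $(\prod_e\omega_e/T(\omega))^{1/2}$, and is therefore increasing. Harris's inequality proves (b).

Given $\omega$, the field $z$ is centred Gaussian, and a linear functional $l$ has variance
$$\gamma^2\sup_z\ l(z)^2\Big/\sum_e\omega_e(\nabla_ez)^2.\tag{5}$$
Thus $\sum j_e\nabla_ez$ has conditional variance at most $\gamma^2\sum j_e^2/\omega_e$. By (b), the integral in (c) is at most $\prod_e\Psi(j_e)$, where
$$\Psi(j)=\int e^{j^2/(2\gamma^2\omega)}d\tilde\rho=\frac{\int e^{(jt-\phi(t))/\gamma^2}dt}{\int e^{-\phi(t)/\gamma^2}dt}=\frac{\Gamma(\frac k2(1+j/\delta))\,\Gamma(\frac k2(1-j/\delta))}{\Gamma(k/2)^2}.$$
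Since $(\log\Gamma)''(v)\sim1/v$ as $v\to\infty$, we obtain $\log\Psi(j)=(1+o(1))j^2/(2\gamma^2)$, uniformly as $j\to0$ and $\gamma\to0$. ∎

A *free field* on a square of pixels has density proportional to $\exp\{-\frac12\sum_e(\nabla_eG)^2\}$. The Neumann field is constrained to have average zero. The Dirichlet field is set to zero outside the square, and the sum then runs over all edges that meet the square.

**Lemma 3.** *Let $G$ be the Neumann field on a square of side $L$, and let $\zeta>2/\beta$. There are $C$ and $\ell_0$ such that, for all powers of two $L\ge\ell\ge\ell_0$,*
$$\mathbb P(\|G\|_\infty\le\zeta\log\ell)\ge\exp\{-C(L/\ell)^2\}.$$

*Proof.* First let $L=\ell$. By the method of images, ${\rm Cov}(G_s,G_{s'})$ is the sum of $\mathsf g(s-s'')$ over the four images $s''$ of $s'$ under reflection in the coordinate directions. Here $\mathsf g$ is the mean-zero Green function of the torus of side $2\ell$. It satisfies the classical estimate
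$$\beta^2\mathsf g(v)=\log\{\ell/(1+|v|)\}+O(1),$$
where $|v|$ is the distance on the torus.

Divide each half of each axis into intervals of lengths $1,1,2,4,\dots,\ell/4$, starting from the boundary. This gives $O(\log^2\ell)$ rectangles. Cut a rectangle with sides $r\le r'$ into $r'/r$ squares of side $r$.

For $s,s'$ in one such square $W$, the three other images of $s'$ are at distances of order $r$, $r'$ and $r'$ from $s$. Hence
$$\beta^2{\rm Cov}(G_s,G_{s'})=w+\log\frac r{1+|s-s'|}+O(1),\qquad w=2\log\frac{\ell^2}{rr'}.$$
Averaging gives $\beta^2{\rm Var}\,\bar G_W=w+O(1)$ and $\beta^2{\rm Var}(2G_s-\bar G_W)=w+4\log r+O(1)$. By Cauchy–Schwarz,
$$\mathbb E\max_{s\in W}e^{\beta G_s}\le\big(\mathbb Ee^{\beta\bar G_W}\big)^{1/2}\Big(\sum_{s\in W}\mathbb Ee^{\beta(2G_s-\bar G_W)}\Big)^{1/2}\le Cr^2e^{w/2}=C\ell^2r/r'.$$
The sum over all squares is $O(\ell^2\log^2\ell)$. By Markov's inequality and symmetry, $\mathbb P(\|G\|_\infty>\zeta'\log\ell)\to0$ for every $\zeta'>2/\beta$.

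Now let $L\ge\ell$, and fix $2/\beta<\zeta'<\zeta$. For a dyadic square $Q$ of side $\ell$, formula (5) shows that $G-\bar G_Q$ on $Q$ has smaller covariance than the Neumann field on $Q$. By Anderson's inequality,
$$\mathbb P\big(\max_Q|G-\bar G_Q|\le\zeta'\log\ell\big)\ge\tfrac12.$$
Next let $Q$ be a dyadic square of side $2^i\ell<L$, with parent $Q'$. The spectral gap of a square of side $r$ is at least $4/r^2$, so (5) gives ${\rm Var}(\bar G_Q-\bar G_{Q'})\le1$. Therefore
$$\mathbb P(|\bar G_Q-\bar G_{Q'}|\le2^{-i})\ge2^{-i}/3.$$
There are $4^{-i}(L/\ell)^2$ such squares. By Royen's inequality, all the events in the last two displays occur together with probability at least $\exp\{-C(L/\ell)^2\}$. When they do, $\|G\|_\infty\le\zeta'\log\ell+2$. ∎

**Lemma 4.** *Let $G$ be the Dirichlet field on a square $V$ of side $\ell$, and let $0<\zeta<2/\beta$. As $\ell\to\infty$,*
$$\sup_{w\in\mathbb R^V}\mathbb P\big(G+w\ge0,\ \ \overline{G+w}\le\zeta\log\ell\big)\to0.$$

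*Proof.* We have ${\rm Var}\,G_s\le C\log\ell$. By the Gaussian Poincaré inequality, the same bound holds for the variance of $\max(-G-w)$. Bolthausen, Deuschel and Giacomin (2001) prove that, in our normalisation, $\max G/\log\ell\to2/\beta$ in probability. By the variance bound, the expectations converge too.

Fix $\zeta<\zeta'<2/\beta$. If $\overline{|w|}>\zeta'\log\ell$, the event forces $\overline{|G|}>(\zeta'-\zeta)\log\ell$. This has probability $O((\log\ell)^{-1/2})$.

Suppose instead that $\overline{|w|}\le\zeta'\log\ell$. Let $G^0$ be the Dirichlet field on a square $V_0$ of side $\lfloor\theta\ell\rfloor$, with $\theta>0$ small. For each translate $V_0+v\subset V$, the Markov property and Jensen's inequality give
$$\mathbb E\max_V(-G-w)\ge\mathbb E\max_{s\in V_0}(-G^0_s-w_{s+v}).$$
Average over the translates, of which there are at least $(1-\theta)^2\ell^2$. Convexity of the maximum gives
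$$\mathbb E\max_V(-G-w)\ge\mathbb E\max(-G^0)-(1-\theta)^{-2}\zeta'\log\ell\ge c\log\ell.$$
By Chebyshev's inequality, $\mathbb P(G+w\ge0)\le C/\log\ell$. ∎

### A.3. Upper and lower bounds on the prior

**Lemma 5.** *If $0<b<b'$, then $\nu(\|x\|_\infty\le b')\ge\exp\{-C-N(b)\}$.*

*Proof.* Choose $b<b_1<b_2<b'$. Choose $\kappa<1$ and $\zeta>2/\beta$ such that $\zeta\beta b_1/(2\sqrt\kappa)\le b_2$. Let $\ell$ be the largest power of two not exceeding $\min(L,e^{\beta b_1/(2\gamma)})$. Then $\ell\to\infty$ and $(L/\ell)^2\le1+4N(b_1)$.

By Lemma 2(b), all the $\omega_e$ are at least $\kappa$ with probability at least
$$(1-e^{-c/\gamma^2})^{2p}\ge e^{-N(b_1)}.$$
Given such an $\omega$, the covariance of $z$ is at most that of $\gamma\kappa^{-1/2}G$, with $G$ the Neumann field. Anderson's inequality and Lemma 3 yield
$$\mu(\|z\|_\infty\le b_2)\ge\exp\{-C-CN(b_1)\}.$$
Integrate over $|\bar x|\le b'-b_2$ and use $N(b_1)=o(N(b))$. ∎

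**Lemma 6.** *Let $Q\subset D$ be a fixed dyadic square, $M<\infty$ and $0<b<b'<h_0$. Then*
$$\nu(x\ge0,\ \bar x\le M,\ \bar x_Q\le b)\le e^{-N(b')}.$$

*Proof.* Call this event $B$. Choose $b<b_1<b_2<b'$ and $\kappa>1$ with $\sqrt\kappa\,b_1<b_2$. Let $\ell$ be the largest power of two not exceeding $e^{\beta b_2/(2\gamma)}$. Since $b_2<h_0$, we have $L/\ell\to\infty$. Divide $Q$ into $J\ge|Q|N(b_2)$ cells of side $\ell$. The *interior* $V$ of a cell is the concentric square of side $\ell-2$.

Call a cell *low* if $x\ge0$ on $V$ and $\bar x_V\le b_1$. Call it *soft* if $\omega_e\le\kappa$ on every edge meeting $V$.

On $B$, Markov's inequality shows that at least $2\theta J$ cells are low, for a fixed $\theta>0$. Given $x$, a cell fails to be soft with probability at most $2\ell^2e^{-c/\gamma^2}\to0$, by Lemma 2(a). So for every $x\in B$, with conditional probability at least $1/2$, at least $\theta J$ cells are both low and soft.

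Now condition instead on $\omega$ and on the values of $x$ outside the interiors. The restrictions of $x$ to the interiors are then independent Gaussian vectors. In a soft cell, the covariance is at least that of $\gamma\kappa^{-1/2}G$, with $G$ the Dirichlet field. The restriction therefore has the law of $\gamma\kappa^{-1/2}(G+w)$ for some random $w$ independent of $G$.

By the choice of $\ell$, we have $\sqrt\kappa\,b_1/\gamma\le\zeta\log(\ell-2)$ for a fixed $\zeta<2/\beta$. Lemma 4 shows that each soft cell is low with conditional probability at most some deterministic $\epsilon\to0$. A union bound over sets of cells then shows that at least $\theta J$ cells are low and soft with conditional probability at most $2^J\epsilon^{\theta J}\le e^{-J}$.

On $B$, the value at a corner pixel of $D$ lies in $[0,Mp]$. This event has $\nu$-measure $Mp$ and depends only on the conditioning variables. Hence $\nu(B)\le2Mpe^{-J}$. The claim follows because $N(b')+\log p=o(J)$. ∎

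The exposure may be arbitrarily large, so we need bounds on densities as well as probabilities. For $B\subset\mathbb R^p$, let $q_B(\eta)$ be the density of $Ax$ under the restriction of $\nu$ to $B$. We use the version given by integrating $e^{-H}$ over $B\cap\{Ax=\eta\}$, with the appropriate constant factor.

A set $F\subset\mathcal M$ also denotes the set of non-negative step functions that it contains. We write $q=q_{\mathcal M}$. By Prékopa's theorem, $q$ is log-concave.

**Proposition 3.** *Let $F\subset\mathcal M$ be compact.*

*(a) If $f\in C^1(D)$, $\min f>b>0$ and $\epsilon>0$, there is $r>0$ such that*
$$\inf_{|\eta-Af|\le r}q(\eta)\ge\exp\{-\gamma^{-2}(E(f)+\epsilon)-N(b)\}.$$

*(b) $\sup q_F\le C(L/\gamma^2)^n$.*

*(c) If ${\rm fl}<b$ on $F$ and $b<h_0$, then $\nu(F)$ and $\sup q_F$ are at most $e^{-N(b)}$.*

*(d) If $E>E_0$ on $F$ and $h_0<\infty$, then $\sup q_F\le e^{-E_0/\gamma^2}$.*

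*Proof.* (a) Take $b<b'<\min f$ and $B=\{\|x\|_\infty\le b'\}$. The function $q_B$ is even and log-concave, so it is largest at zero. Its support is bounded independently of $L$. Thus $q_B(0)\ge c\,\nu(B)$.

Let $f_L$ be the vector of values of $f$ at the pixel centres, and put $g=f_L+R(\eta-Af_L)$. By (4), for small $r$ and $|\eta-Af|\le r$,
$$Ag=\eta,\qquad g\ge b',\qquad\tfrac12\sum_e(\nabla_eg)^2\le E(f)+\epsilon/2.$$
In particular $g+B\subset[0,\infty)^p$. Since $\phi$ is even and $\phi''\le1$,
$$\tfrac12\{H(g+w)+H(g-w)\}\le H(w)+\gamma^{-2}(E(f)+\epsilon/2).$$
Integrate over the symmetric set $B\cap\ker A$, using the arithmetic–geometric mean inequality. This gives $q(\eta)\ge e^{-(E(f)+\epsilon/2)/\gamma^2}q_B(0)$. Now apply Lemma 5.

(b) Let $U\supset F$ be open, with total masses bounded by $M$. Put $\tau=\gamma^2/L$. For $|t|\le\tau$, the vector $g=C_0\tau+Rt$ satisfies $0\le g\le2C_0\tau$. So translation by $g$ maps the step functions of $F$ into $U$.

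On $F$ we have $\sum_e|\nabla_ex|\le4Mp$. Using $|\phi'(v)|\le|v|$ and (4), we find $H(x+g)\le H(x)+C$. Hence $q_U(\eta+C_0\tau A1+t)\ge e^{-C}q_F(\eta)$. Integration over $t$ yields
$$\sup q_F\le C(L/\gamma^2)^n\,\nu(U).\tag{6}$$
Since $\nu(U)\le M$, this proves (b).

(c) By compactness, choose $\max_F{\rm fl}<b_1<b_2<b$. By Lebesgue's differentiation theorem, each $\xi\in F$ has a closed dyadic square $Q$ with $\xi(Q)<b_1|Q|$. This is an open condition on $\xi$. So $F$ has a neighbourhood $U$ that is covered by finitely many of the events in Lemma 6, and $\nu(U)\le Ce^{-N(b_2)}$. Apply (6), noting that $N(b)+\log(L/\gamma^2)=o(N(b_2))$.

(d) Choose $E_0<E_1<\min_FE$. By (3), finitely many open sets $U_\psi=\{\xi:E_\psi(\xi)>E_1,\ \xi(D)<M\}$ cover $F$.

Let $j_e$ be the flux of $\nabla\psi$ across the side that defines $e$. There is no flux across $\partial D$, so the divergence theorem gives
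$$-\int x\,\Delta\psi=\sum_ej_e\nabla_ex,\qquad\max_e|j_e|\le C/L,\qquad\sum_ej_e^2\to\int|\nabla\psi|^2.\tag{7}$$
Lemma 2(c) and Markov's inequality give $\nu(U_\psi)\le M\exp\{-(E_1+o(1))/\gamma^2\}$. Apply (6). As $h_0<\infty$, we have $\log(L/\gamma^2)=O(1/\gamma)$, which is negligible. ∎

### A.4. Proofs, Section 4

The vector $\sqrt{\mathcal T}(Y-y)$ is bounded in probability. It therefore suffices to prove each statement for deterministic sequences $Y$ along which this vector is bounded. Write
$$\Pi(F\mid Y)=\frac1{\mathcal Z}\int e^{-\mathcal TK_Y(\eta)}q_F(\eta)\,d\eta,\qquad\mathcal Z=\int e^{-\mathcal TK_Y(\eta)}q(\eta)\,d\eta.$$
Since $K_Y\ge0$, we always have $\Pi(F\mid Y)\le\nu(F)/\mathcal Z$.

*Proof of Theorem 1.*

**Step 1: the case $h_1=\infty$.** Proposition 3(c) gives $\nu(x\ge0,\bar x\le M)\le e^{-N(M+1)}$. Proposition 3(a), with $f\equiv M+3$, gives $\mathcal Z\ge\exp\{-C\mathcal T-N(M+2)\}$. The claim follows from $\mathcal T+N(M+2)=o(N(M+1))$.

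**Step 2: localisation.** Suppose from now on that $h_1<\infty$. Put $b_0=\max(h_1,h^\star)$ and $K_0=K(y_{b_0})$.

For $t>0$, Lemma 1 provides $f$ with $Af=y_{b_0}+2tA1$ and $\min f>b_0+t$. Both $N(b_0+t)$ and $\gamma^{-2}$ are $o(\mathcal T)$. So Proposition 3(a) gives $q\ge e^{-o(\mathcal T)}$ on a fixed ball around $Af$. Letting the radius and then $t$ tend to zero, we obtain
$$\mathcal Z\ge\exp\{-\mathcal T(K_0+o(1))\}.\tag{8}$$

For $\epsilon>0$, let $F_\epsilon=\{\xi:K(A\xi)\le K_0+\epsilon\}$, a compact set. The convex functions $K_Y$ converge to $K$ locally uniformly on $(0,\infty)^n$. Hence $K_Y(Ax)\ge K_0+\epsilon/2$ outside $F_\epsilon$.

Also, $K_Y(Ax)\ge c\bar x-C$ for $x\ge0$, so $\int_{x\ge0}e^{-K_Y(Ax)}d\nu\le C$. The unnormalised posterior mass outside $F_\epsilon$ is thus at most $Ce^{-(\mathcal T-1)(K_0+\epsilon/2)}$. By (8), $\Pi(F_\epsilon\mid Y)\to1$.

Fix an open $U\supset\mathcal S_h$. It remains to show that the compact set $F=F_\epsilon\setminus U$ has vanishing posterior probability for some $\epsilon>0$.

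**Step 3: case (c).** The compact sets $F\cap\{\xi\ge h_1\}$ decrease to the empty set as $\epsilon\downarrow0$, so they are empty for small $\epsilon$. Then ${\rm fl}<b$ on $F$ for some $b<h_1$. Proposition 3(c) and (8) give
$$\Pi(F\mid Y)\le e^{-N(b)+C\mathcal T}\to0.$$

**Step 4: case (b).** In the remaining cases $K_0=0$. We have $\int e^{-\mathcal TK_Y}d\eta\le C\mathcal T^{-n/2}$, and $\mathcal TK_Y$ is bounded on the ball $|\eta-y|\le\mathcal T^{-1/2}$. Therefore
$$\Pi(F\mid Y)\le C\,\frac{\sup q_F}{\inf_{|\eta-y|\le\mathcal T^{-1/2}}q(\eta)}.\tag{9}$$

In case (b), the compactness argument of Step 3 gives ${\rm fl}<b$ on $F$, for small $\epsilon$ and some $0<b<h^\star\le h_0$. The numerator of (9) is then at most $e^{-N(b)}$.

Take $b<b'<h^\star$. By Lemma 1(a) and Proposition 3(a), the denominator is at least $\exp\{-C\gamma^{-2}-N(b')\}$. Both terms in this exponent are $o(N(b))$, so the ratio tends to zero.

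**Step 5: case (a).** Put $E^\star=E(x^\star_{h_0})$. By uniqueness of the minimiser, the compact sets
$$F\cap\{\xi\ge h_0,\ E(\xi)\le E^\star+3\epsilon\}$$
are empty for small $\epsilon$. Each $\xi\in F$ then satisfies one of the open conditions ${\rm fl}(\xi)<h_0$ and $E(\xi)>E^\star+3\epsilon$. So $F$ is a finite union of compact sets, each covered by Proposition 3(c) or 3(d). This gives
$$\sup q_F\le C\exp\{-(E^\star+3\epsilon)/\gamma^2\}.$$

By Lemma 1(b), choose $f$ with $Af=y$, $\min f>h_0$ and $E(f)<E^\star+\epsilon$. For $h_0<b<\min f$ we have $N(b)\to0$. Proposition 3(a) bounds the denominator of (9) below by $c\exp\{-(E^\star+2\epsilon)/\gamma^2\}$. Again the ratio tends to zero. ∎

*Proof of Corollary 1.* If the claim fails, there is a sequence with $\gamma\to0$, $\gamma\log p\to\infty$ and $\mathcal T\ge p$ along which the expectation stays away from zero. A subsequence satisfies Assumption R with $h_0=\infty$ and $h_1\le0$. This contradicts Theorem 1(b). ∎

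*Proof of Proposition 2.* A mode $\hat x$ minimises $\mathcal T\gamma^2K_Y(Ax)+\sum_e\phi(\nabla_ex)$ over $x\ge0$. Compare it with $f_L+R(Y-Af_L)$, where $f$ is as in Lemma 1(b) with $b=0$. This shows that
$$A\hat x\to y,\qquad\limsup\sum_e\phi(\nabla_e\hat x)\le E(x_0^\star).$$
In particular, the modes are relatively compact in $\mathcal M$.

The convex conjugate of $\phi$ satisfies $\phi^*(j)\sim j^2/2$ as $j\to0$. So (7) and Young's inequality give $\sum_e\phi(\nabla_e\hat x)\ge E_\psi(\hat x)+o(1)$ for each $\psi$. By (3), every limit point $\xi$ has $A\xi=y$ and $E(\xi)\le E(x_0^\star)$. It therefore equals $x_0^\star$. ∎

*Proof of Theorem 2.* Put $\sigma=\mathcal T^{-1/2}$.

(a) Choose $b>0$ with $h_{1/2}<b<h^\star$. Lemma 1(a) and Proposition 3(a) and (b) show that, on a fixed ball around $y$,
$$-C\gamma^{-2}-N(b)\le\log q\le C+n\log(L/\gamma^2).$$
Both bounds are $o(1/\sigma)$. For the upper one, we use $\log p\le\log(1/\sigma)+C/\gamma$.

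Since $\log q$ is concave, it has Lipschitz constant $o(1/\sigma)$ on the ball of half the radius. Thus $q(Y+\sigma v)/q(Y)\to1$ for each $v$. A supergradient at $Y$ bounds this ratio by $e^{o(1)|v|}$, uniformly in $v$.

Also $\mathcal TK_Y(Y+\sigma v)\to\frac12\sum_tv_t^2/y_t$, and $\mathcal TK_Y(Y+\sigma v)\ge c|v|-C$. By dominated convergence, the posterior density of $v=(Ax-Y)/\sigma$ converges in $L^1$ to the stated normal density.

(b) If $h_1>h^\star$, the claim follows from Theorem 1 and Proposition 1(b). Otherwise the posterior of $Ax$ concentrates at $y$, by Step 2 above. It then suffices to show that
$$W=\{\eta:|\eta-y|\le r,\ \mathbf 1^T(\eta-y)\le M\sigma\}$$
has vanishing posterior probability for some $r>0$.

Choose $h^\star<b<h_{1/2}$, and $\kappa>0$ such that $m((1+\kappa)y)=(1+\kappa)h^\star>b+1$. For small $r$, we have $m(\eta)<b$ whenever $|\eta-y|\le r$. Lemma 1(a) and Proposition 3(a) and (c) give, for such $\eta$,
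$$q(\eta)\le e^{-N(b)},\qquad q((1+\kappa)\eta)\ge\exp\{-C\gamma^{-2}-N(b+1)\}\ge e^{-N(b)/2}.$$
By log-concavity,
$$q((1+\sigma)\eta)\ge q(\eta)\exp\{\sigma N(b)/(2\kappa)\}.$$

On $W$, the same dilation changes the log likelihood by a bounded amount in the unfavourable direction:
$$\mathcal T\{K_Y((1+\sigma)\eta)-K_Y(\eta)\}=\mathcal T\{\sigma\mathbf 1^T\eta-\mathbf 1^TY\log(1+\sigma)\}\le C.$$
A change of variables therefore gives
$$1\ge\Pi(Ax\in(1+\sigma)W\mid Y)\ge e^{-C+\sigma N(b)/(2\kappa)}\,\Pi(Ax\in W\mid Y).$$
Since $b<h_{1/2}$, we have $\sigma N(b)\to\infty$, which completes the proof. ∎
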